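\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof.} }

\begin{document}
\begin{center}
{\LARGE Exact almost sure uniform error of the rank-based linear wavelet estimator of a multivariate copula density}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\\
We determine the almost sure behaviour, in supremum norm, of the rank-based linear wavelet estimator of a copula density on $[0,1]^d$. Its error, bias included, equals an explicit deterministic quantity up to $o(\sqrt{j2^{dj}/n})$, uniformly over resolution levels $j$ with $j/\log\log n\to\infty$ and $j2^{dj}/n\to0$. This holds for every bounded copula density and, with a weight, for a class of unbounded ones that contains the Gaussian and Clayton families. We deduce laws of the logarithm with exact constants, the rate $(\log n/n)^{t/(2t+d)}$ for every Besov regularity $t>0$, and a necessary and sufficient condition for uniform consistency. For smooth wavelets and $\frac12$-H\"older densities we also find the exact order of the error caused by the ranks, which Seck and Mamane left as $o(1)$, and its exact constant in their range of levels.

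\section{Introduction}

Let $(X_1,\ldots,X_d)$, $d\ge2$, be a random vector with continuous marginal distribution functions $F_1,\ldots,F_d$. Its copula $C$ is the distribution function of $(F_1(X_1),\ldots,F_d(X_d))$. We assume that $C$ has a Lebesgue density $c$ on $[0,1]^d$. As the margins are unknown, $c$ is usually estimated from the ranks of a sample, which are not independent.

Kernel estimators of $c$ go back to \cite{gm}. Pointwise limit theorems that take the ranks into account were obtained in \cite{jsv} for Bernstein estimators and in \cite{gcp} for probit-transformation estimators. The rank-based linear wavelet estimator $\hat c_j$ was introduced in \cite{gmt} and its thresholded versions in \cite{aut}; these papers treat quadratic or pointwise losses.

For directly observed data, the supremum norm behaviour of linear wavelet estimators is well understood. Laws of the logarithm for the deviation from the mean, at a continuous density, are due to Massiani \cite{mas} and Gin\'e and Nickl \cite{gn} on the line and to Varron \cite{var} in $\R^d$. Varron also proved that uniform consistency fails when $n2^{-dj_n}/\log n$ has a finite positive limit. For the rank-based estimator, Seck and Mamane \cite{sm} give the bound
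\begin{equation}\label{old}
\|\hat c_{j_n}-c\|_\infty=O\Big(\sqrt{j_n2^{dj_n}/n}+2^{-j_nt}\Big)+o(1)\quad\text{a.s.}
\end{equation}
when $c\in B^t_{\infty,\infty}$, the wavelet is smooth enough, $j_n/\log\log n\to\infty$ and $j_n2^{(d+1)j_n}/n\to0$. The term $o(1)$ is the effect of the ranks. The argument of \cite{sm} bounds it by $2^{(d+1)j_n}\sqrt{\log\log n/n}$, which is much larger than the stochastic term, so \eqref{old} does not yield the expected rate. Swanepoel, Seck and Mamane \cite{ssm} later obtained the optimal almost sure rate for a different estimator, a ratio of wavelet estimators of the joint and marginal densities of the data.

The aim of this paper is to replace \eqref{old} by an asymptotic equality for $\hat c_j$ itself. The principal result, Theorem \ref{main}, states that
$$\|\hat c_j-c\|_\infty=\rho_{n,j}+o\Big(\sqrt{j2^{dj}/n}\Big)\quad\text{a.s.},$$
where $\rho_{n,j}$ is deterministic and is evaluated in closed form for smooth $c$. The density only has to be bounded, the Haar wavelet is allowed, and the result is uniform in $j$. The restriction $j2^{(d+1)j}/n\to0$ is relaxed to $j2^{dj}/n\to0$, which is necessary even for consistency (Corollary \ref{cons}). A weighted version, valid on the whole cube, covers standard copula families with unbounded densities. Finally, Theorem \ref{rank} identifies the true size of the term $o(1)$ in \eqref{old}. For smooth wavelets and $\frac12$-H\"older densities it is of order $\sqrt{j2^j/n}$ in the range of \cite{sm}, whatever the dimension, and it changes order when $2^{(d+1)j}$ is about $n$.

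Section 2 defines the estimator and Section 3 contains the results. Appendix A collects facts on empirical processes. Appendices B and C contain two longer proofs, and Appendix D checks our hypothesis on $c$ for smooth copulas.

\section{Wavelet setting and estimation procedure}

Write $I=[0,1]$ and $h=2^{-j}$. Let $\phi$ be the Daubechies father wavelet of order $N\ge1$, supported in $[-N+1,N]$. As in \cite{sm} we use the bases of \cite{cdv}, but we keep track of the edge functions, because they affect the constants. For $j\ge j_0$ there is an orthonormal family $\{\phi_{j,k}:0\le k<2^j\}$ in $L_2(I)$ with the following properties.
\begin{itemize}
\item For $N\le k<2^j-N$, $\phi_{j,k}(x)=2^{j/2}\phi(2^jx-k)$.
\item The other $2N$ functions, called edge functions, have the form $2^{j/2}\phi^0_k(2^jx)$ or $2^{j/2}\phi^1_k(2^j(x-1))$, $0\le k<N$, where $\phi_k^0,\phi_k^1$ are fixed finite linear combinations of integer translates of $\phi$. On $I$ they vanish at distance greater than $(2N-1)h$ from $0$, respectively $1$.
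\item The linear spans increase with $j$ and contain the polynomials of degree less than $N$.
\end{itemize}
For $N=1$ (Haar) these are the normalised indicators of the dyadic intervals $[kh,(k+1)h)$, the last interval being closed. For $k\in\{0,\ldots,2^j-1\}^d$ put $\phi_{j,k}(u)=\prod_m\phi_{j,k_m}(u_m)$, and define
$$K_j(x,y)=\sum_{k=0}^{2^j-1}\phi_{j,k}(x)\phi_{j,k}(y),\qquad \K_j(x,u)=\prod_{m=1}^dK_j(x_m,u_m).$$

Let $(X_{i1},\ldots,X_{id})$, $i\ge1$, be independent copies of $(X_1,\ldots,X_d)$, and let $F_{mn}$ be the empirical distribution function of $X_{1m},\ldots,X_{nm}$. Put $U_i=(F_m(X_{im}))_{m\le d}$ and $\hat U_i=(F_{mn}(X_{im}))_{m\le d}$. Let $P$ be the law of $U_1$, let $P_n$ and $\hat P_n$ be the empirical measures of $(U_i)_{i\le n}$ and $(\hat U_i)_{i\le n}$, and let $\nu_n=P_n-P$. The rank-based linear wavelet estimator is
\begin{equation}
\hat c_j(u)=\sum_k(\hat P_n\phi_{j,k})\,\phi_{j,k}(u)=\frac1n\sum_{i=1}^n\K_j(\hat U_i,u),\qquad u\in I^d .
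\end{equation}
Let $G_m$ be the empirical distribution function of $U_{1m},\ldots,U_{nm}$, and put $G(x)=(G_m(x_m))_{m\le d}$ and $\Delta(x)=(\Delta_m(x_m))_{m\le d}=G(x)-x$. Almost surely $\hat U_i=G(U_i)$, and
$$\delta_n:=\max_m\|F_{mn}-F_m\|_\infty=\max_m\|\Delta_m\|_\infty .$$

The letter $A$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive deterministic constants that do not depend on $n$, $j$ or the location. A box is a product of intervals. Let $\mathcal Q_j$ be the partition of $I^d$ into dyadic cubes of side $h$. For $Q\in\mathcal Q_j$ fix a closed cube $Q^*\subset I^d$ of side $(4N+3)h$ that contains all points of $I^d$ within sup-distance $(2N+1)h$ of $Q$; we take $j_0$ large enough for this. Let $H_k\subset I^d$ be the smallest closed box supporting $\phi_{j,k}$, and write $k\sim Q$ if $H_k$ meets $Q$. The number of such $k$ is bounded, and for each of them $Q^*$ contains the $h$-neighbourhood of $H_k$ in $I^d$. For $u\in Q$, the function $\K_j(\cdot,u)$ vanishes outside $Q^*$ and
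\begin{equation}\label{ker}
|\K_j|\lesssim h^{-d},\qquad\int\K_j(x,u)\,dx=1,\qquad\int\K_j^2(x,u)\,dx=\K_j(u,u)\asymp h^{-d},
\end{equation}
where the last lower bound follows from the Cauchy--Schwarz inequality. For $u\in Q$ we also set
$$v_j(u)=\int\K_j^2(x,u)c(x)\,dx,\qquad M_j(u)=M_Q=\max\Big\{1,\frac{P(Q^*)}{|Q^*|}\Big\},$$
where $|\cdot|$ is Lebesgue measure. By \eqref{ker}, $v_j\lesssim h^{-d}M_j$.

\section{Asymptotic behaviour of the estimator}

Let $\tilde c_j(u)=P_n\K_j(\cdot,u)$ be the oracle estimator, which uses the true margins, and let $c_j=\E\tilde c_j$. Following \cite{sm}, we split the error into a rank term, a deviation and a bias:
\begin{equation}\label{dec}
\hat c_j-c=(\hat c_j-\tilde c_j)+(\tilde c_j-c_j)+(c_j-c)=:R_{n,j}+D_{n,j}+B_j .
\end{equation}
Put
$$\ell_n=\log\log n,\qquad\tau_n=\sqrt{\ell_n/n},\qquad s=s_{n,j}=\sqrt{j2^{dj}/n}.$$
Treating separately the cases $2^{dj}\ge\sqrt n$ and $2^{dj}<\sqrt n$ gives
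\begin{equation}\label{log}
\frac{\log n}{nh^d}\le s\,\big(2ds+n^{-1/4}\log n\big).
\end{equation}
For a cube $H=\prod_lH^l\subset I^d$ and $x\in H^m$, let $p_{H,m}(x)$ be the integral of $c$ over the section $\{u\in H:u_m=x\}$. Our hypotheses are the following.
\begin{itemize}
\item[(H.1)] $\phi$ has bounded variation.
\item[(H.2)] There is $L<\infty$ such that, for every cube $H\subset I^d$, every $m$ and almost every $x\in H^m$,
$$x(1-x)\,p_{H,m}(x)^2\le L\,\{P(H)+|H|\}.$$
\item[(H.3)] The levels range over nonempty deterministic sets $J_n$ of integers such that
$$\min J_n/\ell_n\to\infty,\qquad\max_{j\in J_n}j2^{dj}/n\to0 .$$
\end{itemize}
Under (H.3), all limits and all terms $o(\cdot)$ and $O(\cdot)$ are \emph{almost sure and uniform in $j\in J_n$} and in the location. The word ``eventually'' means: almost surely, for all large $n$ and all $j\in J_n$.

\begin{remark}\label{rem1}{\rm
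(H.1) holds for the Haar wavelet, and for every $N\ge3$ since $\phi$ is then continuously differentiable. (H.2) holds for every bounded $c$: if $H$ has side $a$, then $p_{H,m}^2\le\|c\|_\infty^2a^{2d-2}\le\|c\|_\infty^2|H|$. We show in Appendix D that (H.2) also follows from Conditions 2.1 and 4.1 of Segers \cite{seg}. It therefore holds for nondegenerate Gaussian copulas and Clayton copulas with positive parameter in any dimension \cite[Example 2.6]{bp}, and for the bivariate extreme-value copulas of \cite[Example 5.3]{seg}, such as Gumbel's.}
\end{remark}

We now define the deterministic equivalent of the error. Call weights $w_j:I^d\to[0,\infty)$ \emph{admissible} if $\sup_j\|w_j^2M_j\|_\infty<\infty$. If $c$ is bounded, $w_j=1$ is admissible. Given admissible weights and bounded functions $b_j$, put $\sigma(u)=w_j(u)\sqrt{v_j(u)/n}$ and, with $e^{-\infty}=0$,
\begin{align}
\Psi(\rho)&=\sum_{Q\in\mathcal Q_j}\ \sup_{u\in Q}\ \exp\Big\{-\frac{(\rho-|b_j(u)|)^2}{2\sigma(u)^2}\Big\},\qquad\rho>\|b_j\|_\infty,\nonumber\\
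\rho_{n,j}=\rho_{n,j}(w_j,b_j)&=\inf\{\rho>\|b_j\|_\infty:\Psi(\rho)\le1\}.\label{rho}
\end{align}
This is the familiar first-moment threshold for a maximum of Gaussian variables, with one variable for each cube. Since $\sigma^2\lesssim s^2/j$, there is $\gamma>0$ such that $s^2/(2\sigma^2)\ge\gamma j$. Hence
\begin{equation}\label{shift}
\Psi(\rho+\eps s)\le e^{-\gamma\eps^2j}\,\Psi(\rho)\qquad(\eps>0,\ \rho>\|b_j\|_\infty).
\end{equation}

The first proposition treats the deviation and the bias together.

\begin{proposition}\label{oracle}
Let $c$ be any probability density on $I^d$, where $d=1$ is allowed, and assume (H.3). For admissible $w_j$ and bounded $b_j$,
$$\|w_jD_{n,j}+b_j\|_\infty=\rho_{n,j}(w_j,b_j)+o(s_{n,j}).$$
\end{proposition}
\pf See Appendix B. The tools are those of \cite{em,mason,gn}: blocking and Bernstein's inequality for the upper bound, and Poissonization for the lower bound. $\square$

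\medskip
The second proposition bounds the rank term locally. Counting the observations that a change of margins can affect is an idea of \cite{gmt,aut}, and comparing $\hat P_n$ with $P_n$ on boxes is classical for empirical copulas \cite{stu,seg}.

\begin{proposition}\label{local}
Assume (H.1) and (H.2). Almost surely, for all large $n$, all $j\ge j_0$ with $s_{n,j}\le1$ and all $u\in I^d$,
\begin{equation}\label{loc}
|R_{n,j}(u)|\lesssim\tau_n\sqrt{2^{dj}M_j(u)}+\frac{2^{dj}\log n}{n}.
\end{equation}
If $c$ is bounded, the first term can be replaced by $2^j\tau_n$.
\end{proposition}
\pf Write $\bar x=x(1-x)$. By \eqref{csaki} in Appendix A, $|\Delta_m(x)|\le A(\tau_n\sqrt{\bar x}+\tau_n^2)$. By \eqref{log}, $h^2\ge h^d\gtrsim\log n/n$. So $\delta_n/h\to0$ uniformly, and we may assume $\delta_n\le h$. For $y\in I$ let
$$E_y=\{x\in I:|x-y|\le A(\tau_n\sqrt{\bar x}+\tau_n^2)\}.$$
This is an interval, because $\sqrt{\bar x}$ is concave. As $|\bar x-\bar y|\le|x-y|$, every $x\in E_y$ satisfies $|x-y|\lesssim\tau_n\sqrt{\bar y}+\tau_n^2$. If $\bar y$ exceeds a large multiple of $\tau_n^2$, then $\bar x\ge\bar y/2$ on $E_y$ and $|E_y|\lesssim\tau_n\sqrt{\bar y}$. Otherwise $\bar x\lesssim\tau_n^2$ on $E_y$. In both cases
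$$\int_{E_y}\bar x^{-1/2}\,dx\lesssim\tau_n .$$
Fix $Q\in\mathcal Q_j$ and consider the slabs $S=\{x\in Q^*:x_m\in E_y\}$. Hypothesis (H.2), applied to $Q^*$, gives $P(S)\lesssim\tau_n\sqrt{h^dM_Q}$. Slabs are boxes, so by \eqref{box}
\begin{equation}\label{slab}
P_n(S)\lesssim\tau_n\sqrt{h^dM_Q}+\frac{\log n}{n}.
\end{equation}
For bounded $c$ we have $P(S)\lesssim\tau_nh^{d-1}$, which can replace the first term.

Let $k\sim Q$ and let $H\subset H_k$ be a box. Suppose that exactly one of $U_i$ and $\hat U_i$ lies in $H$. Then $U_i\in Q^*$, since $\delta_n\le h$. Moreover, for some $m$, an endpoint $y$ of the $m$th side of $H$ lies between $U_{im}$ and $G_m(U_{im})$, so that $U_{im}\in E_y$. Thus $U_i$ belongs to one of $2d$ slabs, and $|\hat P_n(H)-P_n(H)|$ satisfies the bound \eqref{slab}.

A function of bounded variation on a compact interval is a constant plus a difference of two nonnegative nondecreasing functions. Each of these is the integral of the indicators of its level sets, which are intervals. Taking products, $h^{d/2}\phi_{j,k}$ is, at every point, an integral of indicators of boxes $H\subset H_k$ against a signed measure of bounded total mass. Hence $h^{d/2}|(\hat P_n-P_n)\phi_{j,k}|$ also satisfies the bound \eqref{slab}. For $u\in Q$ we have $|R_{n,j}(u)|\lesssim h^{-d/2}\max_{k\sim Q}|(\hat P_n-P_n)\phi_{j,k}|$, and the result follows. $\square$

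\medskip
Some notation is needed for the explicit constants. Consider the map
$$\pi_j(y)=\Big(hK_j(y,y),\ \frac1{N!\,h^N}\int_0^1K_j(x,y)(x-y)^N\,dx\Big)$$
on the three zones $I_{\{0\}}=[0,2Nh)$, $I_{I}=[2Nh,1-2Nh)$ and $I_{\{1\}}=[1-2Nh,1]$. By scaling, its ranges $\Pi_{\{0\}},\Pi_I,\Pi_{\{1\}}$ on these zones are bounded sets that do not depend on $j$ for large $j$. On the middle zone $\pi_j$ is $h$-periodic. A face of $I^d$ is a set $\Lambda=\prod_m\Lambda_m$ with $\Lambda_m\in\{\{0\},I,\{1\}\}$; the cube itself is a face. We write $\sup^*$ for the supremum over all faces $\Lambda$, all $u\in\Lambda$ and all $(\kappa_m,\beta_m)\in\Pi_{\Lambda_m}$, $m\le d$, and we put
$$\Gamma(c)={\sup}^*\sqrt{(2\log2)(\dim\Lambda)\,c(u)\,\kappa_1\cdots\kappa_d}\ >0 .$$
Here is the principal result.

\begin{theorem}\label{main}
Assume (H.1), (H.2) and (H.3). The following statements hold almost surely, uniformly in $j\in J_n$.
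\begin{itemize}
\item[(i)] If the $w_j$ are admissible and the functions $f_j$ are such that each $b_j=w_j(c_j-f_j)$ is bounded, then
$$\|w_j(\hat c_j-f_j)\|_\infty=\rho_{n,j}(w_j,b_j)+o(s_{n,j}).$$
In particular, $\|\hat c_j-c\|_\infty=\rho_{n,j}(1,B_j)+o(s_{n,j})$ for every bounded $c$.
\item[(ii)] With $V_j(u)=\max\{v_j(u),\K_j(u,u)M_j(u)\}$,
\begin{equation}\label{self}
\sqrt{\frac n{2dj\log2}}\ \sup_{u\in I^d}\frac{|\hat c_j(u)-c_j(u)|}{\sqrt{V_j(u)}}\longrightarrow1 .
\end{equation}
If $c$ is bounded, then also
\begin{equation}\label{lol}
\sqrt{\frac n{2dj\log2}}\ \sup_{u\in I^d}\frac{|\hat c_j(u)-c_j(u)|}{\sqrt{\K_j(u,u)}}\longrightarrow\sqrt{\operatorname{ess\,sup}c}\,.
\end{equation}
\item[(iii)] If $c$ is continuous on $I^d$, then $\|\hat c_j-c_j\|_\infty/s_{n,j}\to\Gamma(c)$ and $\|\hat c_j-c\|_\infty/\rho_{n,j}(1,B_j)\to1$. If moreover $c\in B^t_{\infty,\infty}(I^d)$ with $0<t<N$, then
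\begin{equation}\label{besov}
(\Gamma(c)-o(1))\sqrt{\frac{j2^{dj}}n}\le\|\hat c_j-c\|_\infty\le(\Gamma(c)+o(1))\sqrt{\frac{j2^{dj}}n}+A2^{-jt}.
\end{equation}
\item[(iv)] If $c$ is $N$ times continuously differentiable on $I^d$, then, up to $o(s_{n,j}+2^{-jN})$, the error $\|\hat c_j-c\|_\infty$ equals
$${\sup}^*\Big\{2^{-jN}\Big|\sum_{m=1}^d\beta_m\,\partial_m^Nc(u)\Big|+s_{n,j}\sqrt{(2\log2)(\dim\Lambda)\,c(u)\,\kappa_1\cdots\kappa_d}\Big\}.$$
\end{itemize}
\end{theorem}
\pf (i) By \eqref{loc}, \eqref{log} and admissibility,
$$\|w_jR_{n,j}\|_\infty\lesssim s\big(\sqrt{\ell_n/j}+s+n^{-1/4}\log n\big)=o(s).$$
Since $w_j(\hat c_j-f_j)=w_jR_{n,j}+w_jD_{n,j}+b_j$, Proposition \ref{oracle} gives (i).

For the other parts we evaluate $\rho_{n,j}$ by two rules, in which $z$ may depend on $n$ and $j$.
\begin{itemize}
\item[(a)] Suppose that $\mathcal Q_j$ is divided into a bounded number of classes, that class $i$ has $O(2^{jd_i})$ cubes, and that $|b_j|+\sigma\sqrt{2d_ij\log2}\le z$ on these cubes. Then $\rho_{n,j}\le z+o(s)$.
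\item[(b)] Suppose that, for a fixed $\eta>0$, at least $\eta2^{jd'}$ cubes contain a point at which $|b_j|+\sigma\sqrt{2d'j\log2}\ge z$. Then $\rho_{n,j}\ge z-o(s)$.
\end{itemize}
Indeed, fix $\eps>0$. In case (a), $\Psi(z+\eps s)\lesssim e^{-\gamma\eps^2j}\to0$. In case (b), $\rho_{n,j}<z-\eps s$ would give $\eta\le\Psi(z)\le e^{-\gamma\eps^2j}$ by \eqref{shift}, which is false for large $j$.

(ii) Take $f_j=c_j$, so that $b_j=0$. By \eqref{ker}, at every Lebesgue point of $c$ we have $v_j(u)/\K_j(u,u)\to c(u)$ and $M_j(u)\to\max\{1,c(u)\}$. The weights $w_j=(h^dV_j)^{-1/2}$ are admissible, and for them $j\sigma^2/s^2=v_j/V_j\le1$. This ratio tends to $1$ almost everywhere on $\{c\ge1\}$, a set of positive measure. By Fatou's lemma, for each $\eps>0$ and large $j$ it exceeds $1-\eps$ on a set whose measure is bounded below. Such a set meets a fixed proportion of the cubes. Rules (a) and (b) with exponent $d$ give $\rho_{n,j}/s\to\sqrt{2d\log2}$, which is \eqref{self}.

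For bounded $c$ take $w_j(u)=(h^d\K_j(u,u))^{-1/2}$. Then $j\sigma(u)^2/s^2=v_j(u)/\K_j(u,u)$ is at most $\operatorname{ess\,sup}c$ and tends to $c(u)$ almost everywhere. The same argument gives \eqref{lol}.

(iv) Take $w_j=1$ and $b_j=B_j$. To a face $\Lambda$ attach the class of cubes contained in $\prod_mI_{\Lambda_m}$; it has $O(2^{j\dim\Lambda})$ members. Let $u$ lie in one of them, let $u'$ be its projection on $\Lambda$, and let $(\kappa_m,\beta_m)=\pi_j(u_m)$. By uniform continuity of $c$,
\begin{equation}\label{var}
j\sigma(u)^2/s^2=h^dv_j(u)=c(u')\,\kappa_1\cdots\kappa_d+o(1).
\end{equation}
Expand $c$ to order $N$ around $u$. Since $\int K_j(x,y)(x-y)^r\,dx=0$ for $1\le r<N$, only the pure derivatives of order $N$ contribute to the bias:
$$B_j(u)=h^N\sum_m\beta_m\,\partial_m^Nc(u')+o(h^N).$$
Rule (a) now gives the upper bound. Conversely, take a face $\Lambda$, a point $u^0\in\Lambda$, pairs $(\kappa_m,\beta_m)\in\Pi_{\Lambda_m}$ and $\eps\in(0,1)$. For large $j$, the number of cubes of the class of $\Lambda$ within distance $\eps$ of $u^0$ is $\gtrsim(\eps2^j)^{\dim\Lambda}$. By periodicity, a fixed proportion of them contain a point $u$ with $\pi_j(u_m)=(\kappa_m,\beta_m)$ for all $m$. These counts are uniform in the choices made. Apply rule (b) and let $\eps\to0$, using the uniform continuity of $c$ and of the $\partial_m^Nc$. This gives the lower bound.

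(iii) With $b_j=0$ the preceding argument uses only \eqref{var}, and hence only the continuity of $c$. It gives $\rho_{n,j}(1,0)/s\to\Gamma(c)$. By \eqref{rho}, $\rho_{n,j}(1,B_j)\ge\rho_{n,j}(1,0)$. Together with (i), these two facts give both limits and the lower bound in \eqref{besov}. If $c\in B^t_{\infty,\infty}$ with $t<N$, then on each $Q^*$ it is within $Ah^t$ of a polynomial of degree less than $N$. The kernel $\K_j$ reproduces this polynomial, so $\|B_j\|_\infty\lesssim h^t$ by \eqref{ker}. The triangle inequality gives the upper bound. $\square$

\begin{remark}{\rm
If $2^{j_n}\asymp(n/\log n)^{1/(2t+d)}$, then by \eqref{besov} the error is almost surely of the exact order $(\log n/n)^{t/(2t+d)}$, for every $t>0$ and $N>t$. This level satisfies the condition $j_n2^{(d+1)j_n}/n\to0$ of \cite{sm} only when $t>1/2$. By uniformity, Theorem \ref{main} also holds at any data-dependent level that eventually lies in $J_n$. For the Haar basis, the expression in (iv) reduces to
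$$\max_{u\in I^d}\Big\{2^{-j-1}\sum_m|\partial_mc(u)|+\sqrt{(2d\log2)\,c(u)\,j2^{dj}/n}\Big\}.$$
Formula \eqref{lol} is the rank-based counterpart of the laws in \cite{gn,var,sm}, and it needs no continuity of $c$.}
\end{remark}

The upper restriction on the level in (H.3) cannot be weakened.

\begin{corollary}\label{cons}
Assume (H.1), let $c$ be continuous on $I^d$, and let $j_n\to\infty$ be any sequence of integers. The following are equivalent: (1) $\|\hat c_{j_n}-c\|_\infty\to0$ almost surely; (2) $\|\hat c_{j_n}-c\|_\infty\to0$ in probability; (3) $j_n2^{dj_n}/n\to0$.
\end{corollary}
\pf By Proposition \ref{local}, \eqref{coef} and \eqref{log}, almost surely for large $n$,
\begin{equation}\label{all}
\|R_{n,j}\|_\infty+\|D_{n,j}\|_\infty\lesssim\sqrt{(j+\ell_n)2^{dj}/n}\qquad\text{whenever }s_{n,j}\le1 .
\end{equation}
Under (3) this bound tends to $0$ by \eqref{log}, and $\|B_{j_n}\|_\infty\to0$ by \eqref{ker}. So (3) implies (1), which implies (2).

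Assume (2) and put $Y_n=\|\hat c_{j_n}-c\|_\infty$. Choose $\eta_n\to0$ with $\eta_n\ge n^{-1/4}$ and $Y_n/\eta_n\to0$ in probability. Let $i_n$ be the largest integer with $s_{n,i_n}\le\eta_n$. Then $s_{n,i_n}\asymp\eta_n$ and $i_n\asymp\log n$. By Theorem \ref{main}(iii), $\|\hat c_{i_n}-c_{i_n}\|_\infty\gtrsim\eta_n$ almost surely for large $n$. If $j_n\ge i_n$, the nesting of the spans gives
$$\hat c_{i_n}(u)-c_{i_n}(u)=\int\K_{i_n}(x,u)\,(\hat c_{j_n}-c)(x)\,dx,$$
and so $Y_n\gtrsim\eta_n$ by \eqref{ker}. Therefore $j_n<i_n$ for all large $n$, and (3) follows. $\square$

\medskip
The last theorem gives the true size of the term $o(1)$ in \eqref{old}.

\begin{theorem}\label{rank}
Assume (H.3), let $\phi$ be continuously differentiable, and let $c$ be H\"older continuous of order $1/2$ on $I^d$. Then, eventually,
\begin{equation}\label{order}
\|\hat c_j-\tilde c_j\|_\infty\asymp\sqrt{\frac{j2^j}n}+2^j\delta_n\sqrt{\frac{j2^{dj}}n}.
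\end{equation}
If in addition $\max_{j\in J_n}\ell_n2^{(d+1)j}/n\to0$, as is the case for the levels of \cite{sm}, then
\begin{equation}\label{const}
\sqrt{\frac n{2j\log2}}\ \sup_{u\in I^d}\frac{|\hat c_j(u)-\tilde c_j(u)|}{\sum_{m=1}^d\sqrt{K_j(u_m,u_m)}}\longrightarrow\|c\|_\infty .
\end{equation}
\end{theorem}
\pf See Appendix C. $\square$

\begin{remark}{\rm
The first term in \eqref{order} arises because ranking removes the fluctuations of the margins of $\tilde c_j$. The second arises because ranking displaces the noise $D_{n,j}$ by about $\delta_n$. Their ratio is $\delta_n2^{(d+1)j/2}$, and $(n\ell_n)^{-1/2}\lesssim\delta_n\lesssim\tau_n$ by Appendix A. So the change of regime occurs at $2^{(d+1)j}\approx n$, up to factors $\ell_n$. Beyond this point we obtain the order of the rank term but not its constant.}
\end{remark}

\begin{remark}{\rm
Two examples show that the rank term need not be negligible without (H.2), or without the condition $\min J_n/\ell_n\to\infty$. Take $d=2$, the Haar basis, and $j=j_n\to\infty$ with $h\ge n^{-1/4}$. Suppose that $c=\lambda\ge1$ on $[y-h,y)\times E$ and $c=0$ on $Q=[y,y+h)\times E\in\mathcal Q_j$, where $y\in\{\frac12,\frac12-h\}$. The law of the iterated logarithm gives $\limsup\Delta_1(\frac12)/\tau_n=1/\sqrt2$. So, by \eqref{osc}, $\Delta_1\ge\tau_n/2$ on $[y-h,y]$ for infinitely many $n$. For such large $n$, every $U_i$ in $[y-\tau_n/2,y)\times E'$, where $E'$ is the middle half of $E$, has $\hat U_i\in Q$. This box has probability $\lambda\tau_nh/4$, and by \eqref{bern} its empirical mass is at least half of that for large $n$. Thus, almost surely and infinitely often,
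$$\hat c_j\ge\lambda\tau_n/(8h)\quad\text{and}\quad\tilde c_j=c_j=0\quad\text{on }Q.$$

First let $c=2$ on $[0,\frac12)^2\cup[\frac12,1]^2$, and take $y=\frac12$, $E=[0,h)$. The bound $2^j\tau_n$ of Proposition \ref{local} is attained. If $j_n=O(\ell_n)$, it is of the same order as the bound \eqref{all} on the oracle deviation.

Next let $c=1/|E|$ on $E\times E$, for $E=[\frac12,1]$ and for $E=[\frac12-2^{-i},\frac12-2^{-i-1})$, $i\ge1$, and let $c=0$ elsewhere. Take $y=\frac12-h$, $E=[y-h,y)$ and $\lambda=1/h$. Uniformity of the margins gives $V_j\lesssim h^{-3}$. The left side of \eqref{self} is therefore $\gtrsim\sqrt{\ell_n2^j/j}$ infinitely often, and is unbounded.}
\end{remark}

\section*{Appendix A: Useful results on empirical processes}

\textbf{Bernstein's inequality (maximal version; see \cite{em}).} For bounded measurable $g$ and $y>0$,
\begin{equation}\label{bern}
\PP\Big(\max_{i\le n}i\,|\nu_ig|>\sqrt{2nyPg^2}+2y\|g\|_\infty\Big)\le2e^{-y}.
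\end{equation}

\noindent\textbf{The uniform empirical distribution function.} Almost surely, for all large $n$ and all $m$,
\begin{align}
|\Delta_m(x)|&\lesssim\tau_n\sqrt{x(1-x)}+\tau_n^2,&&x\in I,\label{csaki}\\
\sup_{|x-y|\le t}|\Delta_m(x)-\Delta_m(y)|&\lesssim\sqrt{t\,(\log(1/t)+\ell_n)/n},&&\log n/n\le t\le1/2,\label{osc}\\
\|\Delta_m\|_\infty&\gtrsim(n\ell_n)^{-1/2}.\label{mog}
\end{align}
On $[\tau_n^2,1-\tau_n^2]$, \eqref{csaki} is Cs\'aki's law of the iterated logarithm \cite{csa}; it extends to $I$ by monotonicity of $G_m$. Inequality \eqref{osc} follows from \cite[Theorem 1]{em2} with the uniform kernel, because an increment of length at most $t$ is a difference of two increments with lengths in $[t,2t]$ (extend $\Delta_m$ by zero). Inequality \eqref{mog} is Mogul'skii's theorem \cite{mog}.

\begin{lemma}
Almost surely, for all large $n$,
\begin{align}
P_n(S)&\lesssim P(S)+\log n/n&&\text{for all boxes }S\subset I^d,\label{box}\\
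|\nu_n\phi_{j,k}|&\lesssim\sqrt{M_Q(j+\ell_n)/n}&&\text{whenever }s_{n,j}\le1,\ Q\in\mathcal Q_j,\ k\sim Q.\label{coef}
\end{align}
The second bound holds for any density on $I^d$, $d\ge1$.
\end{lemma}
\pf Enlarge $S$ to the smallest closed box with vertices in $n^{-1}\mathbb Z^d$. As the margins are uniform, this adds at most $2d/n$ to $P(S)$. There are at most $(n+1)^{2d}$ such boxes, so \eqref{bern} with $y=(2d+2)\log n$ and the Borel--Cantelli lemma give \eqref{box}.

For \eqref{coef}, note that $P\phi_{j,k}^2\lesssim M_Q$ and $\|\phi_{j,k}\|_\infty\lesssim h^{-d/2}$. Apply \eqref{bern} with sample size $2^r$ and $y=(d+1)j+2\log r$. The probabilities are summable over $r$, $j$ and $k$. For $2^{r-1}<n\le2^r$ we obtain the bound $\sqrt{M_Q(j+\ell_n)/n}+h^{-d/2}(j+\ell_n)/n$, up to a constant. By \eqref{log} the first term dominates. $\square$

\medskip
The next lemma is a variant of \cite[Proposition 2]{em} that allows unequal thresholds.

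\begin{lemma}\label{pois}
For every $\eta>0$ there is $\zeta>0$ with the following property. Let $g_1,\ldots,g_p$ be bounded functions with disjoint supports and $Pg_i^2>0$. Let $x_i\ge1/\zeta$ satisfy $x_i\|g_i\|_\infty\le\zeta\sqrt{nPg_i^2}$. Then
$$\PP\Big(\nu_ng_i\le x_i\sqrt{Pg_i^2/n}\ \text{ for all }i\Big)\le e\sqrt n\,\exp\Big\{-\sum_ie^{-(1+\eta)x_i^2/2}\Big\}.$$
\end{lemma}
\pf Let $\mathcal N$ be Poisson with mean $n$, independent of the sample. The variables $Y_i=\sum_{l\le\mathcal N}g_i(U_l)-nPg_i$ are independent. They equal $n\nu_ng_i$ on the event $\{\mathcal N=n\}$, whose probability is at least $1/(e\sqrt n)$. It thus suffices to show that
$$\PP\Big(Y_i>x_i\sqrt{nPg_i^2}\Big)\ge e^{-(1+\eta)x_i^2/2}$$
when $\zeta$ is small. If not, this inequality fails along a sequence of $(n,P,g,x)$ with $x\to\infty$ and $x\|g\|_\infty/\sqrt{nPg^2}\to0$. Put $W=Y/(x\sqrt{nPg^2})$. For $t\in\R$ and $\vartheta=tx/\sqrt{nPg^2}$,
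$$x^{-2}\log\E e^{tx^2W}=x^{-2}nP(e^{\vartheta g}-1-\vartheta g)\longrightarrow t^2/2 .$$
The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dz} gives $\liminf x^{-2}\log\PP(W>1)\ge-1/2$, a contradiction. $\square$

\medskip
In each application the sum in the exponent is $\gtrsim e^{\eta'j}$ for some $\eta'>0$. By (H.3) it then exceeds $(\log n)^2$ for large $n$. The probabilities therefore remain summable in $n$ after a union bound over polynomially many events.

\section*{Appendix B: Proof of Proposition \ref{oracle}}

Fix $\eps\in(0,1)$. In this appendix $A$ and the implicit constants do not depend on $\eps$. Put $n_r=\lfloor(1+\eps)^r\rfloor$ and $\mathcal J_r=\bigcup_{n_{r-1}<n\le n_r}J_n$. For large $r$ we have $n_r/n_{r-1}\le1+2\eps$. By (H.3), $\max_{j\in\mathcal J_r}s_{n_r,j}\to0$ and $\min\mathcal J_r/\log r\to\infty$. Hence
\begin{equation}\label{sum}
\sum_r\sum_{j\in\mathcal J_r}e^{-\eta j}<\infty\qquad\text{for every }\eta>0 .
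\end{equation}
Note that $w_j(u)D_{n,j}(u)=\nu_ng_u$, where $g_u=w_j(u)\K_j(\cdot,u)$ satisfies $Pg_u^2=n\sigma(u)^2$ and $\|g_u\|_\infty\lesssim h^{-d}$.

\subsection*{Upper bound}
\begin{lemma}\label{up}
Eventually, $\|w_jD_{n,j}+b_j\|_\infty\le\rho_{n,j}+A\eps s_{n,j}$.
\end{lemma}
\pf Let $j\in\mathcal J_r$ and $n_{r-1}<n\le n_r$. In this proof $s$, $\sigma$ and $\Psi$ refer to the pair $(n_r,j)$. On a cube $Q\in\mathcal Q_j$,
$$w_jD_{n,j}=\sum_{k\sim Q}\theta_k\,\frac{\nu_n\phi_{j,k}}{\sqrt{M_Qh^d}},\qquad\theta_k=w_j\sqrt{M_Qh^d}\,\phi_{j,k}.$$
The functions $\theta_k$ are uniformly bounded and there are boundedly many of them. So $Q$ can be divided into at most $A_\eps$ sets, with $A_\eps$ independent of $j$ and $Q$, on each of which every $\theta_k$ oscillates by at most $\eps$. By \eqref{coef}, $w_jD_{n,j}$ eventually oscillates by at most $A\eps s$ on each set. In each set select a point at which $|b_j|$ is within $\eps s$ of its supremum over the set. These points depend only on $r$, $j$ and $\eps$, and
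\begin{equation}\label{net}
\|w_jD_{n,j}+b_j\|_\infty\le\max_{u\text{ selected}}\{|\nu_ng_u|+|b_j(u)|\}+A\eps s .
\end{equation}

Let $\rho=\rho_{n_r,j}+2\eps s$. By \eqref{shift}, $\Psi(\rho)\le e^{-\gamma\eps^2j}$. Write the term of $\Psi(\rho)$ indexed by $Q$ as $e^{-y_Q}$, and let $y'_Q=\min\{y_Q,(d+1)j\}$. Then
$$\sum_Qe^{-y_Q'}\le e^{-\gamma\eps^2j}+e^{-j}.$$
Apply \eqref{bern}, with sample size $n_r$ and $y=y_Q'$, to each selected $u\in Q$. By \eqref{sum} and the Borel--Cantelli lemma, eventually all selected points satisfy
$$|\nu_ng_u|\le(1+2\eps)\Big\{\sigma(u)\sqrt{2y_Q'}+As^2\Big\}.$$
By the definition of $y_Q'$, the quantity $\sigma(u)\sqrt{2y'_Q}$ is at most $\rho-|b_j(u)|$ and also at most $As$. Since $s\to0$, we get $|\nu_ng_u|+|b_j(u)|\le\rho+A\eps s$. Insert this in \eqref{net}, and use $\rho_{n_r,j}\le\rho_{n,j}$ and $s_{n_r,j}\le s_{n,j}$. $\square$

\subsection*{Lower bound}
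\begin{lemma}\label{low}
Eventually, $\|w_jD_{n,j}+b_j\|_\infty\ge\rho_{n,j}-A\eps s_{n,j}$.
\end{lemma}
\pf For each $r$ and $j\in\mathcal J_r$ choose one point $u$ with $|b_j(u)|\ge\|b_j\|_\infty-\eps s_{n_r,j}$. By \eqref{bern} with $y=\eps^2j$ and by \eqref{sum}, eventually $|\nu_ng_u|\le A\eps s_{n,j}$ for $n_{r-1}<n\le n_r$. This proves the lemma for the pairs $(n,j)$ with $\rho_{n,j}\le\|b_j\|_\infty+3\eps s_{n,j}$.

Consider any other pair $(n,j)$, and let $s$, $\sigma$ and $\Psi$ refer to it. Put $\rho=\rho_{n,j}-2\eps s$, so that $\rho>\|b_j\|_\infty+\eps s$. Since $\Psi(\rho+\eps s)>1$, \eqref{shift} gives $\Psi(\rho)>e^{\gamma\eps^2j}$. In each cube $Q$ choose a point $u_Q$ that achieves at least half of the supremum in $\Psi(\rho)$, and put
$$x_Q=\frac{\rho-|b_j(u_Q)|}{\sigma(u_Q)}.$$
The cubes with $x_Q^2>2dj$ contribute at most $1$ to $\sum_Qe^{-x_Q^2/2}$. The others can be divided into a bounded number of families, in each of which the $Q^*$ are pairwise disjoint. For large $n$, one such family $\mathcal F$ satisfies $\sum_{Q\in\mathcal F}e^{-x_Q^2/2}\gtrsim e^{\gamma\eps^2j}$.

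For $Q\in\mathcal F$ let $g_Q=g_{u_Q}$ if $b_j(u_Q)\ge0$, and $g_Q=-g_{u_Q}$ otherwise. From $\rho-|b_j(u_Q)|\ge\eps s$ we get $x_Q\gtrsim\eps\sqrt j\to\infty$ and $\sigma(u_Q)\ge\eps s/\sqrt{2dj}$. Hence
$$\frac{x_Q\|g_Q\|_\infty}{\sqrt{nPg_Q^2}}=\frac{x_Q\|g_Q\|_\infty}{n\sigma(u_Q)}\lesssim\frac s\eps\longrightarrow0 .$$
Lemma \ref{pois} applies with $\eta=\gamma\eps^2/(2d)$, and $\sum_{\mathcal F}e^{-(1+\eta)x_Q^2/2}\gtrsim e^{\gamma\eps^2j/2}$. So eventually some $Q\in\mathcal F$ has $\nu_ng_Q>\rho-|b_j(u_Q)|$. At the point $u_Q$ we then have $|w_jD_{n,j}+b_j|>\rho$. $\square$

\medskip
Proposition \ref{oracle} follows from Lemmas \ref{up} and \ref{low} on letting $\eps\to0$ along a sequence. $\square$

\section*{Appendix C: Proof of Theorem \ref{rank}}

Put $a=\sqrt{j/(nh)}$ and $\xi=\delta_ns/h$; these are the two terms of \eqref{order}. By (H.3), \eqref{log} and \eqref{csaki}, each of $a$, $\delta_n/h$ and $\log n/(nh^d)$ tends to $0$. For $d'\in\{1,d\}$ let
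$$\xi_{d'}=\frac{\delta_n}h\sqrt{\frac{\log n}{nh^{d'}}}.$$
We have $\xi_1=o(a)$, because $(\xi_1/a)^2\lesssim(\ell_n/j)\log n/(nh^2)$. Call a level \emph{low} if $2^j\le n^{1/(2d+2)}$, and \emph{high} otherwise. At low levels, $\xi\lesssim\xi_d\lesssim a\,n^{-1/4}\sqrt{\ell_n\log n}=o(a)$. At high levels, $j\asymp\log n$ and $\xi_d\asymp\xi$.

When $P$ or $\nu_n$ is applied to a function involving $G$, the sample is held fixed in the integration. Let
$$Z_m(y)=\frac1n\sum_{i=1}^nK_j(U_{im},y)-1 .$$
Apply Proposition \ref{oracle} to the uniform density on $I$, with $w_j(y)=(hK_j(y,y))^{-1/2}$ and $b_j=0$. Here $\sigma^2=1/(nh)$ and $\rho_{n,j}=a\sqrt{2\log2}$, so
\begin{equation}\label{marg}
\sqrt{\frac n{2j\log2}}\ \sup_{y\in I}\frac{|Z_m(y)|}{\sqrt{K_j(y,y)}}\to1,\qquad\text{and in particular}\quad\|Z_m\|_\infty\asymp a .
\end{equation}

\subsection*{Expansion of the rank term}
\begin{lemma}\label{noise}
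Let $\phi_{j,k}$ be a scaling function of $d'\in\{1,d\}$ of the coordinates, and restrict $G$ and $\Delta$ to these coordinates. Fix $x_k\in H_k$ and put $t_k=\Delta(x_k)\cdot\nu_n\nabla\phi_{j,k}$. Then, uniformly in $k$, eventually $h^{-d'/2}|t_k|\lesssim\xi_{d'}$, and
$$h^{-d'/2}\,\nu_n(\phi_{j,k}\circ G-\phi_{j,k})=h^{-d'/2}t_k+o(a+\xi_{d'}).$$
\end{lemma}
\pf Let $f=h^{d'/2}\phi_{j,k}$. The formulas of Section 2 extend $f$ to a $C^1$ function on $\R^{d'}$ with $|\nabla f|\lesssim1/h$. Put
$$r_z(x)=f(x+z)-f(x)-z\cdot\nabla f(x).$$
By uniform continuity of $\phi'$, $\|r_z\|_\infty=o(|z|/h)$ as $|z|/h\to0$, uniformly in $j$ and $k$.

Take $Q$ with $k\sim Q$. On $I^{d'}\setminus Q^*$ both $f\circ G-f$ and $\nabla f$ vanish. Fix an integer $q$, partition $Q^*$ into cubes $S$ of side $h/q$, choose $x_S\in S$ and put $z_S=\Delta(x_S)$. For $x\in S$,
\begin{multline}\label{three}
f(G(x))-f(x)-\Delta(x_k)\cdot\nabla f(x)\\
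=\{f(x+\Delta(x))-f(x+z_S)\}+r_{z_S}(x)+(z_S-\Delta(x_k))\cdot\nabla f(x).
\end{multline}
By \eqref{osc}, the term in braces is eventually at most $Aa/\sqrt q$ in absolute value, with $A$ independent of $q$. By \eqref{box}, $(P_n+P)(Q^*)\lesssim h^{d'}$. So, after summation over $S$, this term contributes at most $Ah^{d'}a/\sqrt q$ to the $\nu_n$-integral of \eqref{three}.

Consider the deterministic functions $\partial_mf$, $1_S\partial_mf$ and $1_Sr_z$, with $z\in n^{-3}\mathbb Z^{d'}\cap[-1,1]^{d'}$, for all $j\in J_n$, $k$ and $S$. Their number is polynomial in $n$. By \eqref{bern} with $y=A\log n$, eventually each such function $g$ satisfies
\begin{equation}\label{poly}
|\nu_ng|\lesssim\|g\|_\infty\sqrt{h^{d'}\log n/n}.
\end{equation}
This gives the bound on $t_k$. Rounding $z_S$ towards $0$ to the grid changes $r_{z_S}$ by $O(n^{-3}/h)=o(h^{d'}a)$. So by \eqref{poly} the second term of \eqref{three} contributes $h^{d'}o(\xi_{d'}+a)$. By \eqref{osc}, $|z_S-\Delta(x_k)|\lesssim ha$, so for fixed $q$ the third term contributes $O(a\sqrt{h^{d'}\log n/n})=h^{d'}o(a)$. Divide by $h^{d'}$, and let $n\to\infty$ and then $q\to\infty$. $\square$

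\begin{lemma}\label{expan}
Let $T=\sum_kt_k\phi_{j,k}$, with $t_k$ as in Lemma \ref{noise} for $d'=d$. Then $\|T\|_\infty\le A\xi+o(a)$ and
\begin{equation}\label{exp}
R_{n,j}(u)=-c(u)\sum_{m=1}^dZ_m(u_m)+T(u)+o(a+\xi).
\end{equation}
\end{lemma}
\pf Let $u\in Q$ and $g(x)=\K_j(G(x),u)-\K_j(x,u)$, so that $R_{n,j}(u)=\nu_ng+Pg$. Since $\xi_d\le A\xi+o(a)$, Lemma \ref{noise} gives the bound on $T$ and $\nu_ng=T(u)+o(a+\xi)$.

The function $g$ vanishes outside $Q^*$ and $|g|\lesssim h^{-d-1}\delta_n$. On $Q^*$ we have $|c(x)-c(u)|\lesssim\sqrt h$. Hence
$$Pg=c(u)\Big\{\prod_{m=1}^d\int_0^1K_j(G_m(x),u_m)\,dx-1\Big\}+O(\delta_n/\sqrt h),$$
and $\delta_n/\sqrt h\lesssim a\sqrt{\ell_n/j}=o(a)$. Regard $\psi=K_j(\cdot,u_m)$ as a function of the $m$th coordinate. Its total variation is $O(1/h)$, and the ranks are a permutation of $1,\ldots,n$. Therefore
\begin{equation}\label{riem}
P_n(\psi\circ G_m)=\frac1n\sum_{i=1}^n\psi(i/n)=1+O\Big(\frac1{nh}\Big)=1+o(a).
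\end{equation}
By Lemma \ref{noise} with $d'=1$, $\nu_n(\psi\circ G_m-\psi)=o(a)$. As the margins of $P$ are uniform,
$$\int_0^1\psi(G_m(x))\,dx=P_n(\psi\circ G_m)-\nu_n\psi-\nu_n(\psi\circ G_m-\psi)=1-Z_m(u_m)+o(a).$$
Multiplying over $m$ and using \eqref{marg} gives $Pg=-c(u)\sum_mZ_m(u_m)+o(a)$. $\square$

\subsection*{Proof of \eqref{order}}
The upper bound follows from Lemma \ref{expan} and \eqref{marg}. By \eqref{ker} and \eqref{riem},
$$\int_{I^{d-1}}R_{n,j}(u)\,du_2\cdots du_d=-Z_1(u_1)+o(a),$$
so $\|R_{n,j}\|_\infty\gtrsim a$. This settles the low levels. At high levels it suffices to prove $\|T\|_\infty\gtrsim\xi$, for then \eqref{exp} gives $\xi\lesssim\|R_{n,j}\|_\infty+a\lesssim\|R_{n,j}\|_\infty$.

Let $j$ be high, and let $W\in\mathcal Q_{\lfloor j/2\rfloor}$ be a cube on which $c\ge1/2$. It contains $\gtrsim2^{dj/2}\ge2^j$ pairwise disjoint boxes $H_k$ for which $\phi_{j,k}$ has no edge factor. For such $k$ and a Euclidean unit vector $\theta$, put $g_k=\theta\cdot\nabla\phi_{j,k}$. Since $\int\phi\phi'=0$,
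$$Pg_k^2\ge\frac12\int g_k^2=\frac{\|\phi'\|_2^2}{2h^2},\qquad\|g_k\|_\infty\lesssim h^{-1-d/2}.$$
Lemma \ref{pois} applies with $\eta=1$ and all thresholds equal to $\sqrt j/2$, because $\sqrt j\,\|g_k\|_\infty/\sqrt{nPg_k^2}\lesssim s\to0$. The sum in the exponent is $\gtrsim2^je^{-j/4}\ge e^{j/3}$. Fix a finite $\eps$-net $\Theta$ of the unit sphere. Eventually, for every high $j$, every such $W$ and every $\theta\in\Theta$, there is $k$ with $H_k\subset W$ and
\begin{equation}\label{dir}
\theta\cdot\nu_n\nabla\phi_{j,k}\ge\gamma_1h^{-1}\sqrt{j/n},\qquad\gamma_1=\|\phi'\|_2/\sqrt8 .
\end{equation}

Each section of $c$ obtained by fixing one coordinate has integral $1$. So there is a point $u^0$ with $|\Delta(u^0)|\ge\delta_n/2$ and $c(u^0)\ge1$. Let $W\in\mathcal Q_{\lfloor j/2\rfloor}$ contain $u^0$. For large $n$ we have $c\ge1/2$ on $W$, and by \eqref{osc} and \eqref{mog}
$$\sup_{x\in W}|\Delta(x)-\Delta(u^0)|\lesssim\sqrt{jh^{1/2}/n}=o(\delta_n).$$
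Choose $\theta\in\Theta$ within $\eps$ of $\Delta(u^0)/|\Delta(u^0)|$, and $k$ as in \eqref{dir}. By \eqref{poly}, $|\nu_n\nabla\phi_{j,k}|\le Ah^{-1}\sqrt{j/n}$. Consequently
$$t_k\ge|\Delta(u^0)|\,(\gamma_1-A\eps-o(1))\,h^{-1}\sqrt{j/n}\gtrsim h^{d/2}\xi,$$
provided that $\eps$ was fixed small enough. Since $t_k=\int T\phi_{j,k}\lesssim h^{d/2}\|T\|_\infty$, we obtain $\|T\|_\infty\gtrsim\xi$. $\square$

\subsection*{Proof of \eqref{const}}
Now $\xi/a=\delta_n2^{(d+1)j/2}\to0$, so Lemma \ref{expan} gives $R_{n,j}(u)=-c(u)\sum_mZ_m(u_m)+o(a)$. Since $K_j(y,y)\asymp1/h$, \eqref{marg} shows that the upper limit in \eqref{const} is at most $\|c\|_\infty$.

Fix $\eps\in(0,1)$ and a box $\prod_mE_m$ with nonempty interior on which $c\ge\|c\|_\infty-\eps$. Each $E_m$ contains $\gtrsim|E_m|2^j$ points $y$ for which the functions $K_j(\cdot,y)$ have disjoint supports. Apply Lemma \ref{pois} to these functions of the $m$th coordinate, with $\eta=\eps$ and thresholds $(1-\eps)\sqrt{2j\log2}$. The sum in the exponent is $\gtrsim|E_m|2^{\eps j}$. Eventually, therefore, each $E_m$ contains a point $y_m$ with
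$$Z_m(y_m)\ge(1-\eps)\sqrt{(2j\log2)\,K_j(y_m,y_m)/n}.$$
Evaluating at $u=(y_1,\ldots,y_d)$ shows that the lower limit in \eqref{const} is at least $(1-\eps)(\|c\|_\infty-\eps)$. Let $\eps\to0$. $\square$

\section*{Appendix D: Checking hypothesis (H.2)}

Let $O_m=\{u\in I^d:0<u_m<1\}$. Conditions 2.1 and 4.1 of \cite{seg} require that $\partial_mC$ be continuous on $O_m$, that $\partial_l\partial_mC$ be continuous on $O_l\cap O_m$, and that on this set
$$|\partial_l\partial_mC(u)|\le L_0\min\Big\{\frac1{u_l(1-u_l)},\frac1{u_m(1-u_m)}\Big\}$$
for all $l,m$. We may assume $L_0\ge1$. We show that a copula with a density that satisfies these conditions also satisfies (H.2).

Let $H$ be a cube of side $a$, and write $\bar x=x(1-x)$. Almost everywhere, $p_{H,m}(x)$ equals the alternating sum $p(x)$ of $\partial_mC$ over the $2^{d-1}$ vertices of the section $\{u\in H:u_m=x\}$. On $(0,1)$,
$$0\le p(x)\le1,\qquad|p'(x)|\le2^{d-1}L_0/\bar x,\qquad p(x)\le L_0a/\bar x .$$
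For the last bound, fix $l\ne m$, enlarge every side of the section except the $l$th to $I$, and integrate the bound on $\partial_l\partial_mC$ over $H^l$.

For $x\in H^m\cap(0,1)$ put $r=p(x)\bar x/(2^{d+1}L_0)$. Then $r\le\bar x/2$ and $r\le a/2$. If $|y-x|\le r$, then $\bar y\ge\bar x/2$, and so
$$p(y)\ge p(x)-2^dL_0r/\bar x=p(x)/2 .$$
The side $H^m$ contains $[x-r,x]$ or $[x,x+r]$. Hence
$$P(H)=\int_{H^m}p(y)\,dy\ge\frac{rp(x)}2=\frac{\bar x\,p(x)^2}{2^{d+2}L_0},$$
and (H.2) holds with $L=2^{d+2}L_0$. $\square$

\end{document}
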